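\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\mathbb E_t}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Loss}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks[1]

\title{Last-Iterate Convergence of Counterfactual Regret Minimization\\
against a Best Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

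\begin{document}
\maketitle

\begin{abstract}
This paper analyzes the current strategy of CFR-BR, which runs counterfactual regret minimization against a best-responding opponent. Earlier guarantees cover the average strategy or a randomly chosen iterate. We prove that, in every finite zero-sum game with perfect recall, the current strategy converges to the set of optimal strategies. Over the entire infinite run, at most $8nG^2/\eps^2$ iterates have exploitability above $\eps$, where $n$ is the number of information sets and $G$ bounds the norm of the instantaneous regrets. This count is tight up to an absolute constant. The result extends to CFR$^+$, to discounted CFR with its default parameters, to sampled regrets and inexact responses, and to exploitability descent. The count cannot be replaced by a rate, since convergence in a fixed game can be arbitrarily slow. Moreover, with the weights of Linear CFR the current strategy need not converge at all. When the horizon $T$ is known, a warm start and linearly decaying weights give a final strategy with exploitability $O(G\sqrt{n/T})$.
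\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the problem of finding a least exploitable strategy,
\begin{equation}\label{eq:problem}
\min_{x\in\X} f(x):=\max_{y}\Loss(x,y),
\end{equation}
where $\Loss(x,y)$ is the expected loss of a learner against an opponent in a zero-sum extensive-form game. Counterfactual regret minimization (CFR) solves \eqref{eq:problem} by running regret matching at every information set and averaging over time \citep{hart2000,zinkevich2007}. In self-play, the unaveraged strategies can fail to converge; \citet{cai2025} give numerical examples. \citet{johanson2012} introduced CFR-BR, where the opponent plays a best response instead. They found that its current strategy performs well in poker, and proved a guarantee for an iterate drawn uniformly at random. \citet{lockhart2019} proposed a gradient variant, exploitability descent, and bounded its best iterate.

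Both guarantees rest on the regret bound $\sum_{t\le T}\Delta_t=O(\sqrt T)$, where $\Delta_t=f(x_t)-\min f$ is the exploitability of the $t$-th strategy. This bound allows order $\sqrt T/\eps$ of the first $T$ strategies to have $\Delta_t>\eps$. As far as we know, whether $\Delta_t\to0$ has remained open. The standard last-iterate theorems for subgradient methods \citep{shamir2013,zamani2023,liu2024} assume a prescribed step size. The effective step sizes of CFR depend on the trajectory, differ between information sets, and need not vanish.

We settle the question by bounding
\[
K(\eps)=\bigl|\{t\ge1:\Delta_t>\eps\}\bigr|,
\]
the kind of count used in the Uniform-PAC criterion of \citet{dann2017}. The proof compares each stretch of iterates above a level with the last iterate below that level. Comparisons with sublevel sets and with earlier iterates are classical for subgradient methods \citep{shor1985,shamir2013}. Our main observation is that, for CFR, all stretches together cost only the square root of their total length, wherever they lie in time. Varying the level, in the manner of De Giorgi's iteration, then removes the horizon from the bound. After treating exact CFR-BR, we allow sampling and inexact responses, give guarantees at a prescribed iteration, and prove lower bounds. The results are collected in Table~\ref{tab:results}.

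\begin{table}[t]
\centering\small
\caption{Bounds for the current strategy, up to absolute constants. Here $\Lambda\asymp1+\log(1/\delta)$.}\label{tab:results}
\begin{tabular}{@{}ll@{}}
\toprule
Setting & Result\\
\midrule
CFR and CFR$^+$, Theorem~\ref{thm:main} & $K(\eps)\lesssim nG^2/\eps^2$\\[3pt]
Sampled regrets, Theorem~\ref{thm:sampled} & $K(\eps)\lesssim(nG^2+\sigma^2\Lambda)/\eps^2$\\[3pt]
Exploitability descent, Theorem~\ref{thm:ed} & $K(\eps)\lesssim nG^2/\eps^2$ and $\Delta_T\lesssim G\sqrt{n/T}\,(1+\log T)$\\[3pt]
Linear decay, Theorem~\ref{thm:decay} & $\Delta_T\lesssim G\sqrt{n\Lambda/T}$\\
\midrule
CFR and CFR$^+$, Proposition~\ref{prop:count} & $K(\eps)\gtrsim nG^2/\eps^2$ in some game\\[3pt]
CFR and CFR$^+$, Proposition~\ref{prop:slow} & $\Delta_t\to0$ can be arbitrarily slow\\[3pt]
Linear CFR, Proposition~\ref{prop:diverge} & $\limsup_t\Delta_t>0$ in some game\\
\bottomrule
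\end{tabular}
\end{table}

\section{Theoretical guarantee}\label{sec:main}
We begin with the model. Throughout, $\norm\cdot$ is the Euclidean norm, $v^+$ is the coordinatewise positive part of $v$, and $v^-=(-v)^+$.

\begin{assumption}\label{ass:game}
The game is finite, two-player, and zero-sum. The learner has perfect recall and $n\ge1$ information sets.
\end{assumption}

For an information set $I$ of the learner, let $A_I$ be its set of actions. Let $p(I)$ be the learner's last pair (information set, action) before $I$, with $p(I)=\varnothing$ if there is none. A strategy $\pi=(\pi_I)_I$ consists of one distribution on each $A_I$. Its sequence form $x=(x_I)_I$ is given by $x_I=x_{p(I)}\pi_I$, where $x_{(I,a)}=x_I(a)$ and $x_\varnothing=1$. The sequence forms make up a polytope $\X$, and $\Loss(x,y)=\ell_\varnothing(y)+\ip{\ell(y)}{x}$ is affine in $x$ \citep{vonstengel1996}. Hence $f$ is convex. We fix a minimizer $x^\star$. The learner may be restricted to a perfect-recall abstraction while the opponent is not. In that case $\Delta_t$ is measured against the least exploitable abstract strategy.

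The counterfactual losses $q$ and the instantaneous regrets $r=r(\pi,y)$ are defined from the leaves upward by
\begin{equation}\label{eq:regret}
q_I(a)=\ell(y)_I(a)+\sum_{J:\,p(J)=(I,a)}\ip{\pi_J}{q_J},
\qquad
r_I(a)=\ip{\pi_I}{q_I}-q_I(a).
\end{equation}
Algorithm~\ref{alg:cfrbr} accumulates these regrets against a best response. We write $x_t$ for the sequence form of $\pi_t$.

\begin{algorithm}[t]
\caption{CFR-BR with weights}\label{alg:cfrbr}
\begin{algorithmic}[1]
\Require Deterministic weights $w_t>0$ and factors $\theta_t\in[0,1]$, initial regrets $R_1$ (zero unless specified)
\For{$t=1,2,\ldots$}
\State For every $I$, set $\pi_{t,I}=R_{t,I}^+/\norm{R_{t,I}^+}_1$, or the uniform distribution if $R_{t,I}^+=0$
\State Choose any $y_t\in\arg\max_y\Loss(x_t,y)$ and compute $r_t=r(\pi_t,y_t)$
\State Set $H_t=R_t+w_tr_t$ and $R_{t+1}=H_t^+-\theta_tH_t^-$
\EndFor
\end{algorithmic}
\end{algorithm}

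The original CFR-BR has $w_t=\theta_t=1$. The choice $w_t=1$, $\theta_t=0$ is the update of CFR$^+$ \citep{tammelin2014}. Discounted CFR with exponents $\mu\ge\nu$ \citep{brown2019} is, after a rescaling that does not change $\pi_t$, the choice
\[
w_t=\prod_{j<t}(1+j^{-\mu}),\qquad \theta_t=\frac{1+t^{-\mu}}{1+t^{-\nu}}.
\]
Its weights are bounded whenever $\mu>1$, which includes the default $(\mu,\nu)=(3/2,0)$. Linear CFR is the case $\mu=\nu=1$, where $w_t=t$ and $\theta_t=1$.

\begin{assumption}\label{ass:bounded}
There is $G>0$ such that $\norm{r_t}\le G$ for all $t$.
\end{assumption}
\noindent Such a $G$ exists in every finite game, and the algorithm does not use it. If the losses lie in an interval of length one, then each coordinate of $r_t$ lies in $[-1,1]$, and one may take $G^2=\sum_I|A_I|$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:game} and \ref{ass:bounded} hold. Run Algorithm~\ref{alg:cfrbr} with $1\le w_t\le\bar w$, and set $B=\bar wG\sqrt n$. For every $\eps>0$ and every finite set $E$ of iterations,
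\begin{align}
K(\eps)&\le\frac{8B^2}{\eps^2},\label{eq:count}\\
\sum_{t\in E}\Delta_t&\le B\sqrt{8|E|}.\label{eq:subset}
\end{align}
In particular, $\Delta_t\to0$, and every limit point of $(x_t)$ solves \eqref{eq:problem}.
\end{theorem}

The usual regret bound is the case $E=\{1,\ldots,T\}$ of \eqref{eq:subset}. At the price of a factor $\sqrt8$, the same bound holds for a set of iterations chosen after seeing the run. Proposition~\ref{prop:count} shows that \eqref{eq:count} has the right order.

\section{Sampled regrets and inexact responses}\label{sec:sampled}
In large games, regrets are estimated and best responses are computed approximately. Let $\F_{t-1}$ contain the history up to and including the choice of $y_t$, and write $\Et=\E[\,\cdot\mid\F_{t-1}]$. The update now uses an $\F_t$-measurable estimate $g_t$ in place of $r_t=r(\pi_t,y_t)$.

\begin{assumption}[Sampling]\label{ass:sampling}
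There are $G,\sigma>0$ such that, almost surely, for all $t$, all $I$, and all $u\in\X$,
\[
\Et g_t=r_t,\qquad \ip{\pi_{t,I}}{g_{t,I}}=0,\qquad
\norm{g_t}\le G,\qquad |\ip u{g_t}|\le\sigma.
\]
\end{assumption}
\noindent The last condition always holds with $\sigma=G\sqrt n$. The assumption covers chance sampling, external sampling, and outcome sampling with sampling probabilities bounded below \citep{lanctot2009}.

\begin{assumption}[Inexact responses]\label{ass:inexact}
There are $Z,Q\ge0$ such that the errors $\zeta_t=f(x_t)-\Loss(x_t,y_t)$ satisfy, almost surely,
$\sum_{t\in E}\zeta_t\le Z\sqrt{|E|}+Q$ for every finite set $E$.
\end{assumption}
\noindent For losses in an interval of length one, it suffices that $\zeta_t\le Z/(2\sqrt t)$ in all but $Q$ rounds. The exceptional rounds may be chosen adaptively.

\begin{theorem}\label{thm:sampled}
Let Assumptions~\ref{ass:game}, \ref{ass:sampling}, and \ref{ass:inexact} hold. Run Algorithm~\ref{alg:cfrbr} with these responses and estimates and with $1\le w_t\le\bar w$, and set $B=\bar wG\sqrt n$. For every $\eps>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
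\begin{equation}\label{eq:sampled}
K(\eps)\le\frac{32(\sqrt2B+\bar wZ)^2+64\bar w^2\sigma^2\log(4/\delta)}{\eps^2}+\frac{3\bar wQ}{\eps}.
\end{equation}
Consequently, $\Delta_t\to0$ almost surely.
\end{theorem}

The opponent must still respond well to each current strategy. The theorem therefore makes no claim about self-play, or about the hybrid opponent of \citet{johanson2012}, which itself runs CFR in part of the game.

\section{Guarantees at a prescribed iteration}\label{sec:prescribed}
Theorems~\ref{thm:main} and \ref{thm:sampled} do not say when the exceptional iterations occur. Control of a given iteration becomes possible once the step sizes are controlled.

\subsection{Exploitability descent}
Let $\Pi_I$ be the Euclidean projection onto the simplex over $A_I$. Tabular exploitability descent with counterfactual values \citep{lockhart2019} starts from any $\pi_1$ and replaces regret matching by
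\begin{equation}\label{eq:ed}
\pi_{t+1,I}=\Pi_I(\pi_{t,I}+\eta_tr_{t,I}),\qquad \eta_t=\eta/\sqrt t.
\end{equation}
Using $-q_{t,I}$ instead of $r_{t,I}$ gives the same update, because $\Pi_I$ ignores shifts by a constant vector.

\begin{theorem}\label{thm:ed}
For every $\eta>0$, Theorems~\ref{thm:main} and \ref{thm:sampled} hold for the update \eqref{eq:ed}, with $\bar w=1$ and $B=n/\eta+\eta G^2$. With exact regrets and exact best responses, we also have, for every $T\ge1$,
\begin{equation}\label{eq:edrate}
\Delta_T\le\frac{B(4+\log T)}{\sqrt T}.
\end{equation}
\end{theorem}

The choice $\eta=\sqrt n/G$ gives $B=2G\sqrt n$. For general convex Lipschitz objectives, subgradient descent cannot avoid a polylogarithmic loss in a last-iterate bound that holds at all times \citep{kornowski2026}. The count \eqref{eq:count} has no such loss.

\subsection{CFR-BR with linear decay}
If the horizon is known, we can keep regret matching and change only its weights and initialization.

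\begin{theorem}\label{thm:decay}
Let Assumptions~\ref{ass:game} and \ref{ass:sampling} hold, with exact best responses. Given $T\ge1$ and $\delta\in(0,1)$, run $T$ iterations of Algorithm~\ref{alg:cfrbr} with the estimates $g_t$ and
\begin{equation}\label{eq:decayparameters}
\Lambda=1+2\log\frac1\delta,\quad
\kappa=G\sqrt{\frac{T\Lambda}{n}},\quad
R_{1,I}=\frac{\kappa}{\sqrt{|A_I|}}\one,\quad
w_t=\frac{T-t+1}{T}.
\end{equation}
Then $\Delta_T\le8G\sqrt{n\Lambda/T}$ with probability at least $1-\delta$. If $g_t=r_t$, the choice $\Lambda=1$ gives $\Delta_T\le4G\sqrt{n/T}$.
\end{theorem}

Thus the final strategy has the order of guarantee usually proved for the average. The proof uses the moving comparator of \citet{zamani2023} and \citet{liu2024}. To handle the noise, it follows \citet{jiang2026} in keeping the comparison inequality for every prefix and bounding the martingale increments by the potential.

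\section{Lower bounds}\label{sec:lower}
The following three results come from one family of games, in which the learner makes a single move with three available actions. They concern Algorithm~\ref{alg:cfrbr} with exact regrets, $R_1=0$, and pure best responses. They hold for every tie-breaking rule.

\begin{proposition}[The count is tight]\label{prop:count}
For every $n\ge1$, there is a game with $n$ information sets in which Algorithm~\ref{alg:cfrbr}, with $w_t=1$ and any $(\theta_t)$, satisfies Assumption~\ref{ass:bounded} with $G=3$ and
\[
K(\eps)\ge\frac{n}{(72\eps)^2}\qquad\text{for all }0<\eps\le\frac1{120}.
\]
\end{proposition}
\noindent Rescaling the losses does not change the strategies, so the dependence on $G$ in \eqref{eq:count} is also tight.

\begin{proposition}[No rate in a fixed game]\label{prop:slow}
For every positive sequence $h_t\to0$, there is a game with two information sets in which Algorithm~\ref{alg:cfrbr}, with $w_t=1$ and any $(\theta_t)$, has $\Delta_t\ge h_t$ for infinitely many $t$.
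\end{proposition}

\begin{proposition}[Unbounded weights]\label{prop:diverge}
For every nondecreasing, unbounded sequence of positive weights, there is a game with at most two information sets in which Algorithm~\ref{alg:cfrbr}, with $\theta_t=1$, has $\limsup_t\Delta_t>0$.
\end{proposition}

Proposition~\ref{prop:diverge} applies to Linear CFR. Together with Theorem~\ref{thm:main}, applied to the weights $w_t/w_1$, it gives a characterization: for nondecreasing weights and $\theta_t=1$, we have $\Delta_t\to0$ in every game if and only if the weights are bounded.

\clearpage
\appendix
\section{Useful lemmas}\label{app:tools}
In the appendix, $g_t$ denotes the vector used in the update, so $g_t=r_t$ when regrets are exact. Every $u\in\X$ satisfies $u\ge0$ and $\norm{u_I}\le\norm{u_I}_1=u_{p(I)}\le1$.

\subsection{Counterfactual regrets}
The first lemma is the standard regret decomposition \citep{zinkevich2007,farina2019}.

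\begin{lemma}\label{lem:decomposition}
For every $t$, every $I$, and every $u\in\X$, we have $\ip{\pi_{t,I}}{r_{t,I}}=0$ and
\begin{equation}\label{eq:subgradient}
\ip u{r_t}=\Loss(x_t,y_t)-\Loss(u,y_t)\ge f(x_t)-f(u)-\zeta_t.
\end{equation}
Here $\zeta_t=0$ if $y_t$ is a best response.
\end{lemma}
\begin{proof}
The orthogonality is immediate from \eqref{eq:regret}. Drop the index $t$, and put $\ell=\ell(y)$ and $V_I=\ip{\pi_I}{q_I}$. Since $\sum_au_I(a)=u_{p(I)}$,
\[
\ip{u_I}{r_I}=u_{p(I)}V_I-\ip{u_I}{\ell_I}
-\sum_{a\in A_I}\ \sum_{J:\,p(J)=(I,a)}u_{p(J)}V_J.
\]
On summing over $I$, the terms $u_{p(J)}V_J$ with $p(J)\ne\varnothing$ cancel, which leaves
\[
\ip ur=\sum_{I:\,p(I)=\varnothing}V_I-\ip\ell u.
\]
For $u=x$ the left-hand side is zero, because $x_I$ is a multiple of $\pi_I$. Thus the remaining sum equals $\ip\ell x$, and $\ip ur=\ip\ell{x-u}$. The inequality follows from $\Loss(u,y)\le f(u)$ and the definition of $\zeta$.
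\end{proof}

\subsection{A potential for regret matching}
For Algorithm~\ref{alg:cfrbr}, define
\begin{equation}\label{eq:potential}
N_{t,I}=\norm{R_{t,I}^+},\quad
D_t(u)=\sum_I\bigl(N_{t,I}\norm{u_I}-\ip{u_I}{R_{t,I}}\bigr),\quad
\rho_t=\sum_I(N_{t+1,I}-N_{t,I}).
\end{equation}
The upper bound in \eqref{eq:norm} below is the usual estimate for regret matching \citep{hart2000}. Monotonicity of the regret norm is also used by \citet{anagnostides2025}.

\begin{lemma}\label{lem:potential}
Suppose that $R_1\ge0$ and that $\ip{\pi_{t,I}}{g_{t,I}}=0$ for all $t$ and $I$. Then
\begin{equation}\label{eq:norm}
N_{t,I}^2\le N_{t+1,I}^2\le N_{t,I}^2+w_t^2\norm{g_{t,I}}^2.
\end{equation}
The function $D_t$ is convex and nonnegative on $\X$, and $D_t(x_t)=0$. For all $u\in\X$ and all finite sets $E$,
\begin{align}
w_t\ip u{g_t}&\le D_t(u)-D_{t+1}(u)+\rho_t,\label{eq:onestep}\\
\sum_{t\in E}\rho_t&\le\Bigl(n\sum_{t\in E}w_t^2\norm{g_t}^2\Bigr)^{1/2}.\label{eq:rhosum}
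\end{align}
\end{lemma}
\begin{proof}
We have $R_{t+1}^+=H_t^+$ and $\ip{R_{t,I}^+}{g_{t,I}}=0$. Therefore
\begin{align*}
N_{t,I}N_{t+1,I}&\ge\ip{R_{t,I}^+}{H_{t,I}^+}\ge\ip{R_{t,I}^+}{R_{t,I}+w_tg_{t,I}}=N_{t,I}^2,\\
N_{t+1,I}^2&\le\norm{(R_{t,I}^++w_tg_{t,I})^+}^2
\le\norm{R_{t,I}^++w_tg_{t,I}}^2=N_{t,I}^2+w_t^2\norm{g_{t,I}}^2.
\end{align*}
These two lines give \eqref{eq:norm}, and hence $\rho_t\ge0$.

Convexity of $D_t$ is clear. Nonnegativity follows from
$\ip{u_I}{R_{t,I}}\le\ip{u_I}{R_{t,I}^+}\le N_{t,I}\norm{u_I}$.
If $N_{t,I}>0$, then $x_{t,I}$ is a nonnegative multiple of $R_{t,I}^+$, and both inequalities are equalities at $u=x_t$.

Suppose instead that $N_{t,I}=0$. By \eqref{eq:norm}, $N_{s,I}=0$ for all $s\le t$, and in particular $R_{1,I}=0$. If $s<t$ and $R_{s,I}=0$, then $H_{s,I}=w_sg_{s,I}$ has no positive entry. Its entries sum to zero because $\pi_{s,I}$ is uniform. Thus $H_{s,I}=0$ and $R_{s+1,I}=0$. By induction $R_{t,I}=0$, so this block contributes nothing to $D_t$. We conclude that $D_t(x_t)=0$.

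Since $R_{t+1}\ge R_t+w_tg_t$ and $u\ge0$,
\[
w_t\ip u{g_t}\le\ip u{R_{t+1}-R_t}
=D_t(u)-D_{t+1}(u)+\sum_I\norm{u_I}(N_{t+1,I}-N_{t,I}).
\]
The last sum is at most $\rho_t$, which gives \eqref{eq:onestep}.

For \eqref{eq:rhosum}, fix $I$ and write $a_t=N_{t+1,I}-N_{t,I}\ge0$ and $s_t=\sum_{j\in E,\,j<t}a_j$. Then $s_t\le N_{t,I}$. For $t\in E$,
\[
s_{t+1}^2-s_t^2=2s_ta_t+a_t^2\le2N_{t,I}a_t+a_t^2
=N_{t+1,I}^2-N_{t,I}^2\le w_t^2\norm{g_{t,I}}^2,
\]
while $s_{t+1}=s_t$ for $t\notin E$. Hence
$\sum_{t\in E}a_t\le(\sum_{t\in E}w_t^2\norm{g_{t,I}}^2)^{1/2}$.
Summing over $I$ and applying Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{A comparison inequality for level sets}
For $\lambda\ge0$ and $T\ge1$, let
\[
E_T(\lambda)=\{t\le T:\Delta_t>\lambda\},\qquad
K_T(\lambda)=|E_T(\lambda)|,\qquad
\Phi_T(\lambda)=\sum_{t=1}^T(\Delta_t-\lambda)^+.
\]
Each element of $E_T(\lambda)$ contributes at least $\lambda/2$ to $\Phi_T(\lambda/2)$, so
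\begin{equation}\label{eq:markov}
\lambda K_T(\lambda)\le2\Phi_T(\lambda/2).
\end{equation}
Let $u_t^\lambda=x_s$, where $s$ is the largest index with $s<t$ and $\Delta_s\le\lambda$. If there is no such index, let $u_t^\lambda=x^\star$. This point is $\F_{t-1}$-measurable, and $f(u_t^\lambda)\le f(x^\star)+\lambda$. By \eqref{eq:subgradient},
\begin{equation}\label{eq:gap}
\Delta_t-\lambda\le\ip{u_t^\lambda}{r_t}+\zeta_t.
\end{equation}

\begin{lemma}\label{lem:level}
Let $D_t:\X\to[0,\infty)$ and $\rho_t\ge0$ be any functions and numbers for which \eqref{eq:onestep} holds. Suppose that $D_1\equiv0$, that $D_t(x_t)=0$ and $\ip{x_t}{g_t}=0$ for all $t$, and that $\sum_{t\in E}\rho_t\le B\sqrt{|E|}$ for every finite set $E$. Then, for all $\lambda>0$ and $T\ge1$,
\begin{equation}\label{eq:level}
\sum_{t\in E_T(\lambda)}w_t\ip{u_t^\lambda}{g_t}\le B\sqrt{2K_T(\lambda)}.
\end{equation}
\end{lemma}
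\begin{proof}
Split $E_T(\lambda)$ into maximal intervals of consecutive integers, and let $[a,b]$ be one of them. If $a=1$, then $u_t^\lambda=x^\star$ on $[a,b]$. Summing \eqref{eq:onestep} gives
\[
\sum_{t=1}^bw_t\ip{x^\star}{g_t}\le D_1(x^\star)+\sum_{t=1}^b\rho_t=\sum_{t=1}^b\rho_t.
\]
If $a>1$, then $u_t^\lambda=x_{a-1}$ on $[a,b]$. Because $\ip{x_{a-1}}{g_{a-1}}=0$, we may start the sum one step earlier:
\[
\sum_{t=a}^bw_t\ip{x_{a-1}}{g_t}
=\sum_{t=a-1}^bw_t\ip{x_{a-1}}{g_t}
\le D_{a-1}(x_{a-1})+\sum_{t=a-1}^b\rho_t
=\sum_{t=a-1}^b\rho_t.
\]
The added index $a-1$ is not in $E_T(\lambda)$, so the enlarged intervals are disjoint. Their union has at most $2K_T(\lambda)$ elements. Apply the bound on $\sum\rho_t$ to this union.
\end{proof}

\subsection{A concentration inequality}
\begin{lemma}\label{lem:concentration}
Let $X_t$ be $\F_t$-measurable with $|X_t|\le c_t$, where each $c_t$ is bounded and $\F_{t-1}$-measurable. For $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
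\[
\sum_{t=1}^s(\Et X_t-X_t)\le\frac\gamma2\sum_{t=1}^sc_t^2+\frac{\log(1/\delta)}\gamma
\qquad\text{for all }s.
\]
\end{lemma}
\begin{proof}
Hoeffding's lemma gives $\Et\exp(\gamma(\Et X_t-X_t))\le\exp(\gamma^2c_t^2/2)$. Hence
\[
\exp\Bigl(\gamma\sum_{t=1}^s(\Et X_t-X_t)-\frac{\gamma^2}2\sum_{t=1}^sc_t^2\Bigr)
\]
is a nonnegative supermartingale that starts at one. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Here $g_t=r_t$, $\zeta_t=0$, and $R_1=0$. By Lemmas~\ref{lem:decomposition} and \ref{lem:potential}, the quantities in \eqref{eq:potential} satisfy the hypotheses of Lemma~\ref{lem:level} with $B=\bar wG\sqrt n$. Fix $T$. Using $w_t\ge1$, then \eqref{eq:gap}, and then \eqref{eq:level}, we obtain for every $\lambda>0$
\begin{equation}\label{eq:selfbound}
\Phi_T(\lambda)\le\sum_{t\in E_T(\lambda)}w_t(\Delta_t-\lambda)
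\le\sum_{t\in E_T(\lambda)}w_t\ip{u_t^\lambda}{r_t}
\le B\sqrt{2K_T(\lambda)}.
\end{equation}

The function $\Phi_T$ is continuous, nonincreasing, and piecewise linear, with $\Phi_T'=-K_T$ outside a finite set. Suppose that $\Phi_T(\lambda)>0$. Then $\Phi_T>0$ on $[0,\lambda]$. Outside a finite subset of this interval, \eqref{eq:selfbound} gives
\[
\Bigl(\frac1{\Phi_T}\Bigr)'=\frac{K_T}{\Phi_T^2}\ge\frac1{2B^2}.
\]
Integrating over $[0,\lambda]$ yields $1/\Phi_T(\lambda)\ge\lambda/(2B^2)$. Therefore
\begin{equation}\label{eq:phi}
\Phi_T(\lambda)\le\frac{2B^2}\lambda,
\end{equation}
and this also holds when $\Phi_T(\lambda)=0$.

The right-hand side of \eqref{eq:phi} does not depend on $T$. By \eqref{eq:markov},
\[
K_T(\eps)\le\frac2\eps\Phi_T(\eps/2)\le\frac{8B^2}{\eps^2},
\]
and letting $T\to\infty$ proves \eqref{eq:count}. For a nonempty finite set $E$, take $T=\max E$ and $\lambda=B\sqrt{2/|E|}$. Then
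\[
\sum_{t\in E}\Delta_t\le\lambda|E|+\Phi_T(\lambda)
\le\lambda|E|+\frac{2B^2}\lambda=B\sqrt{8|E|}.
\]
Finally, $K(\eps)<\infty$ for every $\eps>0$ means that $\Delta_t\to0$. Since $f$ is continuous and $\X$ is closed, every limit point of $(x_t)$ is optimal.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sampled}}\label{app:sampled}
Put $C=\sqrt2B+\bar wZ$ and $\bar\sigma=\bar w\sigma$.

\subsection{The bound at one level}
Under Assumption~\ref{ass:sampling}, Lemmas~\ref{lem:potential} and \ref{lem:level} apply on almost every sample path. Fix $\lambda>0$ and define
\[
M_T(\lambda)=\sum_{t\in E_T(\lambda)}w_t\ip{u_t^\lambda}{r_t-g_t}.
\]
By \eqref{eq:gap}, \eqref{eq:level}, and Assumption~\ref{ass:inexact},
\begin{equation}\label{eq:sampled-level}
\Phi_T(\lambda)\le\sum_{t\in E_T(\lambda)}w_t\bigl(\ip{u_t^\lambda}{r_t}+\zeta_t\bigr)
\le C\sqrt{K_T(\lambda)}+\bar wQ+M_T(\lambda).
\end{equation}
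Both $u_t^\lambda$ and the event $\{\Delta_t>\lambda\}$ are determined by $\F_{t-1}$. We can therefore apply Lemma~\ref{lem:concentration} with
\[
X_t=\one_{\{\Delta_t>\lambda\}}w_t\ip{u_t^\lambda}{g_t},\qquad
c_t=\bar\sigma\one_{\{\Delta_t>\lambda\}},\qquad
\gamma=\frac\lambda{8\bar\sigma^2}.
\]
For any $\delta'\in(0,1)$, it shows that, with probability at least $1-\delta'$,
\[
M_T(\lambda)\le\frac{\lambda K_T(\lambda)}{16}+\frac{8\bar\sigma^2\log(1/\delta')}\lambda
\qquad\text{for all }T.
\]
We also have $C\sqrt{K_T(\lambda)}\le\lambda K_T(\lambda)/16+4C^2/\lambda$. Insert both estimates in \eqref{eq:sampled-level} and use \eqref{eq:markov}. On the same event, for all $T$,
\begin{equation}\label{eq:recursion}
\Phi_T(\lambda)\le\frac14\Phi_T(\lambda/2)+\frac{4C^2+8\bar\sigma^2\log(1/\delta')}\lambda+\bar wQ.
\end{equation}

\subsection{Iterating over the levels}
For $j\ge0$, let $\lambda_j=2^{-j-1}\eps$ and $\delta_j=2^{-j-1}\delta$. With probability at least $1-\delta$, \eqref{eq:recursion} holds for every pair $(\lambda_j,\delta_j)$ and every $T$. Fix $T$ and iterate. The remainder $4^{-j}\Phi_T(\lambda_j)$ is at most $4^{-j}\Phi_T(0)$, which tends to zero. Since $\sum_j2^{-j}=2$ and $\sum_j(j+1)2^{-j}=4$,
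\begin{align*}
\Phi_T(\lambda_0)
&\le\sum_{j\ge0}\left(\frac{4C^2+8\bar\sigma^2\bigl(\log(1/\delta)+(j+1)\log2\bigr)}{2^j\lambda_0}+\frac{\bar wQ}{4^j}\right)\\
&=\frac{8C^2+16\bar\sigma^2\log(4/\delta)}{\lambda_0}+\frac43\bar wQ.
\end{align*}
As $\lambda_0=\eps/2$, \eqref{eq:markov} gives
\[
K_T(\eps)\le\frac{32C^2+64\bar\sigma^2\log(4/\delta)}{\eps^2}+\frac{8\bar wQ}{3\eps}.
\]
Letting $T\to\infty$ proves \eqref{eq:sampled}. Because $\delta$ is arbitrary, $\Prob\{K(\eps)=\infty\}=0$. Taking $\eps=1,1/2,1/3,\ldots$ shows that $\Delta_t\to0$ almost surely.\hfill$\square$

\section{Proof of Theorem~\ref{thm:ed}}\label{app:ed}
\subsection{The potential and the counting bounds}
For $u\in\X$, let $\pi^u$ be a strategy with sequence form $u$, and set
\[
V_t(u)=\frac12\sum_Iu_{p(I)}\norm{\pi^u_I-\pi_{t,I}}^2.
\]
This is well defined, since $\pi^u_I=u_I/u_{p(I)}$ whenever $u_{p(I)}>0$. We have $0\le V_t\le n$ and $V_t(x_t)=0$. The projection is nonexpansive and $\ip{\pi_{t,I}}{g_{t,I}}=0$, so
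\[
\norm{\pi^u_I-\pi_{t+1,I}}^2\le\norm{\pi^u_I-\pi_{t,I}}^2
-2\eta_t\ip{\pi^u_I}{g_{t,I}}+\eta_t^2\norm{g_{t,I}}^2.
\]
Multiplying by $u_{p(I)}/(2\eta_t)$ and summing over $I$ gives
\[
\ip u{g_t}\le\frac{\sqrt t}\eta\bigl(V_t(u)-V_{t+1}(u)\bigr)+\frac{\eta G^2}{2\sqrt t}.
\]
Hence \eqref{eq:onestep} holds with $w_t=1$ and
\[
D_t=\frac{\sqrt{t-1}}\eta V_t,\qquad
\rho_t=\frac n\eta\bigl(\sqrt t-\sqrt{t-1}\bigr)+\frac{\eta G^2}{2\sqrt t}.
\]
The sequence $\rho_t$ is decreasing, so
$\sum_{t\in E}\rho_t\le\sum_{t\le|E|}\rho_t\le B\sqrt{|E|}$.
All hypotheses of Lemma~\ref{lem:level} are satisfied. Appendices~\ref{app:main} and \ref{app:sampled} use the update rule only through that lemma, which proves the first claim.

\subsection{The bound at iteration $T$}
We use the suffix comparison of \citet{shamir2013}. Summing \eqref{eq:onestep} with $u=x^\star$ and with $u=x_s$, and applying \eqref{eq:subgradient}, gives
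\[
\sum_{t=1}^T\Delta_t\le\sum_{t=1}^T\rho_t,\qquad
\sum_{t=s}^T(\Delta_t-\Delta_s)\le\sum_{t=s}^T\rho_t.
\]
Let $\bar\Delta_k$ be the mean of the last $k$ of the numbers $\Delta_1,\ldots,\Delta_T$. For $1\le k<T$,
\[
\bar\Delta_k-\bar\Delta_{k+1}=\frac1{k(k+1)}\sum_{t=T-k}^T(\Delta_t-\Delta_{T-k}).
\]
Summing over $k$ and collecting the coefficient of each $\rho_t$, we get
\[
\Delta_T\le\frac1T\sum_{t=1}^T\rho_t+\sum_{k=1}^{T-1}\frac1{k(k+1)}\sum_{t=T-k}^T\rho_t
=\rho_T+\sum_{t=1}^{T-1}\frac{\rho_t}{T-t}.
\]
Now $\rho_t\le B/\sqrt t$, and
\[
\sum_{t=1}^{T-1}\frac1{\sqrt t\,(T-t)}
=\frac1T\sum_{t=1}^{T-1}\left(\frac1{\sqrt t}+\frac{\sqrt t}{T-t}\right)
\le\frac{3+\log T}{\sqrt T}.
\]
This gives \eqref{eq:edrate}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:decay}}\label{app:decay}
We return to the potential \eqref{eq:potential} and write $b=G^2/\kappa$.

\subsection{Consequences of the warm start}
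By \eqref{eq:decayparameters} and \eqref{eq:norm}, $N_{t,I}\ge N_{1,I}=\kappa$. It follows that
\begin{equation}\label{eq:warm}
D_1(x^\star)\le n\kappa,\qquad
\rho_t=\sum_I\frac{N_{t+1,I}^2-N_{t,I}^2}{N_{t+1,I}+N_{t,I}}\le\frac{bw_t^2}2.
\end{equation}
For $u\in\X$, let $u_I^\perp$ be the component of $u_I$ orthogonal to the unit vector $e_I=R_{t,I}^+/N_{t,I}$. Then
\begin{align*}
\norm{u_I^\perp}^2
&=\bigl(\norm{u_I}+\ip{u_I}{e_I}\bigr)\bigl(\norm{u_I}-\ip{u_I}{e_I}\bigr)\\
&\le2\bigl(\norm{u_I}-\ip{u_I}{e_I}\bigr)
\le\frac2\kappa\bigl(N_{t,I}\norm{u_I}-\ip{u_I}{R_{t,I}}\bigr).
\end{align*}
Since $g_{t,I}$ is orthogonal to $e_I$, Cauchy--Schwarz gives
\begin{equation}\label{eq:noise}
\ip u{g_t}^2\le G^2\sum_I\norm{u_I^\perp}^2\le2bD_t(u).
\end{equation}

\subsection{The comparison inequality for every prefix}
Let $S_t=\sum_{j=t}^Tw_j$ and $S_{T+1}=0$. Set $v_t=1/S_{t+1}$ for $0\le t<T$, and $v_T=v_{T-1}$. This sequence is nondecreasing. Define points $z_t\in\X$ and numbers $P_t\ge0$ by
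\[
z_0=x^\star,\qquad v_tz_t=v_{t-1}z_{t-1}+(v_t-v_{t-1})x_t,\qquad P_t=v_tD_{t+1}(z_t).
\]
With $k=T-t+1$, we have $w_t=k/T$ and $S_t=k(k+1)/(2T)$. Hence
\begin{equation}\label{eq:weights}
v_0\le\frac2T,\qquad w_t^2v_{t-1}\le\frac2T,\qquad w_t^2v_t\le\frac4T.
\end{equation}
For the last bound, note that $w_t^2v_t$ equals $2k/(T(k-1))$ if $k\ge2$, and $1/T$ if $k=1$.

Convexity of $D_t$ and $f$, together with $D_t(x_t)=0$ and $\ip{x_t}{r_t}=\ip{x_t}{g_t}=0$, gives
\begin{align*}
v_tD_t(z_t)&\le P_{t-1},\\
v_t\bigl(f(z_t)-f(x^\star)\bigr)&\le\sum_{j=1}^t(v_j-v_{j-1})\Delta_j,\\
w_tv_t\ip{z_t}{r_t-g_t}&=w_tv_{t-1}\ip{z_{t-1}}{r_t-g_t}=:Y_t.
\end{align*}
Multiply \eqref{eq:onestep} at $u=z_t$ by $v_t$, and use \eqref{eq:subgradient} and these three relations:
\[
P_t+w_t\Bigl(v_t\Delta_t-\sum_{j=1}^t(v_j-v_{j-1})\Delta_j\Bigr)\le P_{t-1}+v_t\rho_t+Y_t.
\]
Sum over $t\le s$, where $1\le s\le T$. The coefficient of $\Delta_j$ on the left becomes
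\[
w_jv_j-(v_j-v_{j-1})(S_j-S_{s+1})
=(v_{j-1}S_j-v_jS_{j+1})+(v_j-v_{j-1})S_{s+1}.
\]
The first term on the right is zero for $j<T$ and one for $j=T$. The second is nonnegative. By \eqref{eq:warm} and \eqref{eq:weights}, we obtain
\begin{equation}\label{eq:prefix}
P_s+\one_{\{s=T\}}\Delta_T\le\Gamma_0+\sum_{t=1}^sY_t,
\qquad \Gamma_0=\frac{2n\kappa}T+2b.
\end{equation}
If $g_t=r_t$ and $\Lambda=1$, then $Y_t=0$ and $\Delta_T\le\Gamma_0=4G\sqrt{n/T}$.

\subsection{Bounding the martingale}
We have $Y_t=\Et X_t-X_t$ for $X_t=w_tv_{t-1}\ip{z_{t-1}}{g_t}$. By \eqref{eq:noise} and \eqref{eq:weights},
\[
X_t^2\le2bw_t^2v_{t-1}P_{t-1}\le\frac{4bP_{t-1}}T=:c_t^2.
\]
The variable $P_{t-1}$ is bounded and $\F_{t-1}$-measurable. Apply Lemma~\ref{lem:concentration} with $\gamma=1/(4b)$. With probability at least $1-\delta$, \eqref{eq:prefix} then gives, for all $s\le T$,
\[
P_s+\one_{\{s=T\}}\Delta_T\le\frac\Gamma2+\frac1{2T}\sum_{t=1}^sP_{t-1},
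\qquad \Gamma=2\Gamma_0+8b\log\frac1\delta.
\]
Since $P_0\le\Gamma$, induction on $s$ shows that the left-hand side is at most $\Gamma$ for every $s\le T$. At $s=T$ this yields
\[
\Delta_T\le\Gamma=\frac{4n\kappa}T+\frac{4G^2\Lambda}\kappa=8G\sqrt{\frac{n\Lambda}T}.
\]
\hfill$\square$

\section{Proofs of the lower bounds}\label{app:lower}
\subsection{A family of games}
A \emph{board} has parameters $\beta\in(1/3,2/3)$ and $c\in[5/2,3]$. On a board, the learner has three actions, and the opponent selects one of the loss vectors
\[
\ell^{\mathrm a}=\Bigl(\frac{1-\beta}2,\frac{\beta-1}2,1\Bigr),\qquad
\ell^{\mathrm b}=\Bigl(-\frac\beta2,\frac\beta2,1\Bigr),\qquad
\ell^{0}=\Bigl(\frac{1-2\beta}4,\frac{2\beta-1}4,c\Bigr).
\]
In the first two coordinates, $\ell^0$ is the mean of $\ell^{\mathrm a}$ and $\ell^{\mathrm b}$.

In a game with $n$ boards, the opponent first chooses a board and one of its loss vectors. The learner sees only the board and then acts, so each board is one information set. The \emph{error} $e$ of a board is the largest of its three expected losses under the learner's current distribution there. It is nonnegative and vanishes at $(1/2,1/2,0)$. Therefore $\min f=0$, and $\Delta_t$ is the largest error of a board. A pure best response \emph{visits} a board whose error is $\Delta_t$, and $r_t$ is zero on all other boards.

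For the regret vector $R$ of a board, write $d=R(1)-R(2)$ and $m=R(1)+R(2)$.

\begin{lemma}\label{lem:board}
Suppose that the weights are nondecreasing, and that $\theta_t\equiv1$ or $w_t\equiv1$. Consider a board, for as long as $d\ne0$ just before each of its visits other than the first.
\begin{enumerate}
\item[(i)] Before the first visit, $e=c/3$. If that visit occurs at time $t$, it uses $\ell^0$ and sets $d=(\beta-1/2)w_t$ and $m=2cw_t/3$.
\item[(ii)] At a later visit at time $t$, the best loss vector on the board is unique, and
\[
d\leftarrow\begin{cases}d+(\beta-1)w_t,&d>0,\\ d+\beta w_t,&d<0,\end{cases}
\qquad m\leftarrow m+2w_te.
\]
\item[(iii)] After the first visit, $\frac16\min\{1,|d|/m\}\le e\le\frac13\min\{1,|d|/m\}$.
\item[(iv)] After a visit at time $t$, we have $|d|\le2w_t/3$ and $5w_1/3\le m\le2\Omega$, where $\Omega$ is the total weight of the visits to the board up to and including time $t$. If this visit is not the first, then
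\begin{equation}\label{eq:jump}
\max\{\Delta_t,\Delta_{t+1}\}\ge\frac{w_t}{72\,\Omega}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
First let $\theta_t\equiv1$. Under the uniform distribution, $\ell^0$ has mean $c/3$ and the other two vectors have mean $1/3$. The first visit therefore adds $w_t((c/3)\one-\ell^0)$ to $R$. This proves (i) and makes $R(3)$ negative.

Suppose that $R(3)\le0$ and $m>0$. Then $\pi(3)=0$, and $\xi=\pi(1)-\pi(2)$ has the sign of $d$, with $|\xi|=\min\{1,|d|/m\}$. The three expected losses are $(1-\beta)\xi/2$, $-\beta\xi/2$, and their mean. This gives (iii). It also shows that the unique best vector is $\ell^{\mathrm a}$ if $d>0$, and $\ell^{\mathrm b}$ if $d<0$. A visit with vector $\ell$ adds $w_t(e\one-\ell)$ to $R$, which gives (ii). Since $0\le e\le1/3$, the conditions $R(3)\le0$ and $m>0$ are preserved.

The bounds on $d$ and $m$ in (iv) follow by induction. Indeed, a later visit adds to $d$ a number of the opposite sign whose size lies in $[w_t/3,2w_t/3]$, and it increases $m$ by at most $2w_t/3$. In particular, $|d|\ge w_t/6$ either just before or just after such a visit. At both moments $m\le2\Omega$, so (iii) gives \eqref{eq:jump}.

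Finally, if $w_t\equiv1$, then $|d|\le2/3<5/3\le m$, so $R(1)$ and $R(2)$ stay positive after the first visit. The factors $\theta_t$ then act only on $R(3)$, which stays nonpositive. They have no effect on the strategies.
\end{proof}

We call a sequence of moves of the opponent an \emph{itinerary}. Along a fixed finite itinerary, the value of $d$ on a board depends only on the parameter $\beta$ of that board. By (i) and (ii), it is an affine function of $\beta$ whose slope is the total weight $\Omega$ of the visits. For a visited board, it therefore has at most one zero.

\subsection{Proof of Proposition~\ref{prop:count}}
Take $n$ boards with $c=3$ and the same irrational $\beta$. After $k\ge1$ visits to a board, $d\equiv k\beta-1/2\pmod 1$. Thus $d$ never vanishes, and Lemma~\ref{lem:board} applies at all times. At a first visit, $\norm{r_t}^2=6+(1-2\beta)^2/8<9$. At a later visit, every coordinate of $r_t$ lies in $[-1,1]$. Hence $G=3$ is valid.

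Let $e_k>0$ be the error of a board after $k$ visits. Since $\Delta_t\to0$ by Theorem~\ref{thm:main}, every board is visited infinitely often. At the time $t$ of its $(k+1)$-st visit, $\Delta_t=e_k$.

The first visit sets $m=2$. By (iii) and (iv), each later visit increases $m$ by at most $4/(9m)$. It therefore increases $m^2$ by at most $8/9+4/81<1$. Thus $m^2\le k+3$ after $k$ visits. Among two consecutive values of $d$, one has absolute value at least $1/6$, so
\[
\max\{e_{2j-1},e_{2j}\}\ge\frac1{36\sqrt{2j+3}},\qquad j\ge1.
\]
Put $L=(36\eps)^{-2}$, which is at least $10$. The right-hand side exceeds $\eps$ whenever $2j+3<L$. There are at least $(L-5)/2\ge L/4$ such $j$. Different boards are visited at different times, so $K(\eps)\ge nL/4=n/(72\eps)^2$.\hfill$\square$

\subsection{Two boards with long pauses}
A board whose error is tiny is left alone until the other board becomes at least as accurate. Its regrets do not grow during this pause, so its next update can be large. The following lemma makes the pauses as long as we wish. Write $W_t=\sum_{j\le t}w_j$.

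\begin{lemma}\label{lem:pauses}
Let the weights and factors be as in Lemma~\ref{lem:board}, and suppose that $w_t/W_t\to0$. For every function $\varphi:\mathbb N\to\mathbb N$, there are a game with two boards and times $3=s_1<s_2<\cdots$, with $s_{j+1}\ge\varphi(s_j)$, such that all best responses are unique and
\begin{equation}\label{eq:pause}
\max\{\Delta_t,\Delta_{t+1}\}\ge\frac{w_t}{72(W_{s_j}+w_t)}
\qquad\text{for }t=s_{j+1},\ j\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Give board 1 the parameter $c=3$ and board 2 the parameter $c=5/2$. The game is then specified by a pair $(\beta_1,\beta_2)\in(1/3,2/3)^2$. Let $d_i$ be the value of $d$ on board $i$; its value at time $t$ means its value before the $t$-th update.

Suppose that, for some pair, all best responses before time $s$ are unique. Then the same itinerary is followed before time $s$, again with unique best responses, for all nearby pairs. This holds because, along a fixed itinerary, the strategies depend continuously on the pair, and uniqueness amounts to finitely many strict inequalities. Uniqueness also rules out a later visit to a board with $d=0$, where all three vectors tie. Hence Lemma~\ref{lem:board} applies up to time $s$.

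For $s\ge3$, call a pair \emph{$s$-critical} if all best responses before time $s$ are unique and, at time $s$, the board visited last has $d=0$ while the other board has $d\ne0$. Board 1 is always visited at time 1 and board 2 at time 2. By (i), any pair with $\beta_1\ne1/2$ and $\beta_2=1/2$ is $3$-critical.

\medskip\noindent\emph{Extension step.}
Consider an $s$-critical pair $(b_1,b_2)$, a neighborhood $U$ of it, and an integer $M>s$. We claim that $U$ contains an $s'$-critical pair with $s'\ge M$, whose itinerary is unchanged before time $s$ and stays on the other board throughout $[s,s')$.

Say that board 1 was visited last; the other case is the same with the roles exchanged. Choose an open rectangle $J_1\times J_2\subset U$ around $(b_1,b_2)$ on which the best responses before time $s$ are unique and unchanged, and on which $d_2\ne0$ at time $s$. Keep $\beta_1=b_1$ and let $\beta_2$ vary in $J_2$. At time $s$, board 1 has $d_1=0$ and hence error zero. From then on, the unique best response visits board 2 until the first time $\tau(\beta_2)\in(s,\infty]$ at which $d_2=0$.

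There are finitely many itineraries of length less than $M$, and along each of them $d_2$ has at most one zero. We can therefore choose a nonempty open interval $J\subset J_2$ on which $\tau\ge M$.

Suppose that $\tau=\infty$ on all of $J$. If the itinerary before a time $t\ge s$ is constant on $J$, then $d_2$ at time $t$ is an affine function without zeros on $J$. Its sign is thus constant, and so is the move at time $t$. By induction, the whole itinerary is constant on $J$. After the visit at time $t$, the function $d_2$ has slope at least $W_t-W_{s-1}$, while $|d_2|\le w_t$ on $J$ by (iv). The length of $J$ is then at most $2w_t/(W_t-W_{s-1})$. This ratio tends to zero, which is a contradiction.

Hence some $b_2'\in J$ has $s'=\tau(b_2')<\infty$. For the pair $(b_1,b_2')$, all best responses before time $s'$ are unique, and $d_1=d_2=0$ at time $s'$. Replace $b_1$ by a sufficiently close $b_1'\ne b_1$. The itinerary before time $s'$ does not change. At time $s'$, we still have $d_2=0$, and now $d_1\ne0$ because $d_1$ has positive slope. The pair $(b_1',b_2')$ proves the claim.

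\medskip\noindent\emph{Passing to the limit.}
Start from a $3$-critical pair. Given an $s_j$-critical pair, choose a compact neighborhood $U_j\subset(1/3,2/3)^2$ of it on which the best responses before time $s_j$ are unique and constant. If $j>1$, choose it inside $U_{j-1}$. The extension step gives an $s_{j+1}$-critical pair in the interior of $U_j$, with $s_{j+1}\ge\max\{s_j+1,\varphi(s_j)\}$.

The nested compact sets $U_j$ have a common point, which defines our game. In this game all best responses are unique. The opponent stays on one board during each interval $[s_j,s_{j+1})$ and changes board at $t=s_{j+1}$. The board visited at that time received no weight during $[s_j,s_{j+1})$, so $\Omega\le W_{s_j}+w_t$. Now \eqref{eq:pause} follows from \eqref{eq:jump}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:slow}}
Here $w_t=1$ and $W_t=t$. Choose $\varphi(s)$ so that $h_t\le1/(72(s+1))$ for all $t\ge\varphi(s)$, and take the game of Lemma~\ref{lem:pauses}. For $t=s_{j+1}$,
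\[
\max\{\Delta_t,\Delta_{t+1}\}\ge\frac1{72(s_j+1)}\ge\max\{h_t,h_{t+1}\}.
\]
Thus $\Delta_t\ge h_t$ for infinitely many $t$. As shown in the proof of Lemma~\ref{lem:board}, the strategies do not depend on $(\theta_t)$, so the same game serves for all choices of these factors.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:diverge}}
Suppose first that $w_t/W_t\to0$, as is the case for Linear CFR. Since $w_t\to\infty$, we can choose $\varphi(s)$ so that $w_t\ge W_s$ for all $t\ge\varphi(s)$. In the game of Lemma~\ref{lem:pauses}, \eqref{eq:pause} then gives $\limsup_t\Delta_t\ge1/144$.

Otherwise, $\limsup_tw_t/W_t>0$. Take a single board with $c=3$. Along each nonempty finite itinerary, $d$ vanishes for at most one value of $\beta$. Choose $\beta$ outside this countable set. Lemma~\ref{lem:board} then applies at all times, with $\Omega=W_t$. By \eqref{eq:jump},
\[
\limsup_t\Delta_t\ge\frac1{72}\limsup_t\frac{w_t}{W_t}>0.
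\]
\hfill$\square$

\begin{thebibliography}{99}
\bibitem[Anagnostides et~al.(2025)]{anagnostides2025}
I.~Anagnostides, E.~Tewolde, B.~H. Zhang, I.~Panageas, V.~Conitzer, and T.~Sandholm.
Convergence of regret matching in potential games and constrained optimization.
arXiv preprint, 2025.

\bibitem[Brown and Sandholm(2019)]{brown2019}
N.~Brown and T.~Sandholm.
Solving imperfect-information games via discounted regret minimization.
In \emph{AAAI}, 2019.

\bibitem[Cai et~al.(2025)]{cai2025}
Y.~Cai, G.~Farina, J.~Grand-Cl\'ement, C.~Kroer, C.-W. Lee, H.~Luo, and W.~Zheng.
Last-iterate convergence properties of regret-matching algorithms in games.
In \emph{ICLR}, 2025.

\bibitem[Dann et~al.(2017)]{dann2017}
C.~Dann, T.~Lattimore, and E.~Brunskill.
Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning.
In \emph{NeurIPS}, 2017.

\bibitem[Farina et~al.(2019)]{farina2019}
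G.~Farina, C.~Kroer, and T.~Sandholm.
Online convex optimization for sequential decision processes and extensive-form games.
In \emph{AAAI}, 2019.

\bibitem[Hart and Mas-Colell(2000)]{hart2000}
S.~Hart and A.~Mas-Colell.
A simple adaptive procedure leading to correlated equilibrium.
\emph{Econometrica}, 68(5):1127--1150, 2000.

\bibitem[Jiang et~al.(2026)]{jiang2026}
W.~Jiang, H.~Bai, and Z.~Li.
Last-iterate convergence of clipped SGD with linear decay.
arXiv preprint, October 2026.

\bibitem[Johanson et~al.(2012)]{johanson2012}
M.~Johanson, N.~Bard, N.~Burch, and M.~Bowling.
Finding optimal abstract strategies in extensive-form games.
In \emph{AAAI}, 2012.

\bibitem[Kornowski and Shamir(2026)]{kornowski2026}
G.~Kornowski and O.~Shamir.
Gradient descent's last iterate is often (slightly) suboptimal.
arXiv:2604.13870, 2026.

\bibitem[Lanctot et~al.(2009)]{lanctot2009}
M.~Lanctot, K.~Waugh, M.~Zinkevich, and M.~Bowling.
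Monte Carlo sampling for regret minimization in extensive games.
In \emph{NeurIPS}, 2009.

\bibitem[Liu and Zhou(2024)]{liu2024}
Z.~Liu and Z.~Zhou.
Revisiting the last-iterate convergence of stochastic gradient methods.
In \emph{ICLR}, 2024.

\bibitem[Lockhart et~al.(2019)]{lockhart2019}
E.~Lockhart, M.~Lanctot, J.~P\'erolat, J.-B. Lespiau, D.~Morrill, F.~Timbers, and K.~Tuyls.
Computing approximate equilibria in sequential adversarial games by exploitability descent.
In \emph{IJCAI}, 2019.

\bibitem[Shamir and Zhang(2013)]{shamir2013}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
In \emph{ICML}, 2013.

\bibitem[Shor(1985)]{shor1985}
N.~Z. Shor.
\emph{Minimization Methods for Non-Differentiable Functions}.
Springer, 1985.

\bibitem[Tammelin(2014)]{tammelin2014}
O.~Tammelin.
Solving large imperfect information games using CFR$^+$.
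arXiv:1407.5042, 2014.

\bibitem[von Stengel(1996)]{vonstengel1996}
B.~von Stengel.
Efficient computation of behavior strategies.
\emph{Games and Economic Behavior}, 14(2):220--246, 1996.

\bibitem[Zamani and Glineur(2023)]{zamani2023}
M.~Zamani and F.~Glineur.
Exact convergence rate of the last iterate in subgradient methods.
arXiv:2307.11134, 2023.

\bibitem[Zinkevich et~al.(2007)]{zinkevich2007}
M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione.
Regret minimization in games with incomplete information.
In \emph{NeurIPS}, 2007.
\end{thebibliography}

\end{document}
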